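# A Short Proof of the RIP Bound for Weighted $\ell_p$-Minimization with Several Support Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Ge, W. Chen, H. Ge and Y. Li proved that weighted $\ell_p$ $(0<p\le 1)$ minimization with several disjoint support priors recovers a $k$-sparse signal exactly if the restricted isometry constant $\delta_{tk}$ is below an explicit threshold. Their theorem assumes $d<t\le 2d$, where $d\ge1$ is determined by the priors. We give a short, self-contained proof, based on rounding the maximizer of one quadratic function and on the arithmetic-geometric mean inequality. It yields the same threshold for every $t>d$. It also yields their error bound for $k$-sparse signals under $\ell_2$-bounded noise.

**Key Words:** Compressed sensing, weighted $\ell_p$ minimization, restricted isometry property, pipage rounding.

**AMS Subject Classifications:** 90C26, 90C30, 94A20

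## 1 Introduction

The basic problem of compressed sensing [3, 4] is to determine a signal $x\in\mathbb R^n$ from the data

$$y=\Phi x+e, \tag{1.1}$$

where the matrix $\Phi\in\mathbb R^{m\times n}$ is known and the noise obeys $\|e\|_2\le\varepsilon$. The signal is assumed to be $k$-sparse, that is, the number $\|x\|_0$ of its nonzero entries is at most a given integer $k\ge1$. When estimates of its support are available, one can penalize the estimated positions less than the others. This has been analyzed for $\ell_1$-type objectives in [5, 6, 11] and for $\ell_p$ objectives in [7–10]. For $0<p\le1$ and $\mathrm w\in[0,1]^n$, the resulting program is

$$\min_{v\in\mathbb R^n}\ \|v\|_{p,\mathrm w}^p=\sum_{i=1}^n \mathrm w_i|v_i|^p\quad\text{subject to}\quad\|\Phi v-y\|_2\le\varepsilon. \tag{1.2}$$

Y. Ge, W. Chen, H. Ge and Y. Li [9, Theorem 3.1] found a restricted isometry condition under which (1.2), with any number of different weights, recovers a sparse signal from noiseless data. Our purpose is to prove their theorem more simply. We use no lemma from the literature, and we do not need their upper restriction on the order of the isometry constant.

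Section 2 reviews the single-weight result and the established method of proof, and explains what we keep and what we replace. Section 3 states the recovery theorems for several weights, without and with noise. All proofs are in Section 4.

## 2 Weighted $\ell_p$-minimization with one support prior

We write $[n]=\{1,\dots,n\}$ and $T=\operatorname{supp}(x)$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, $\triangle$ denotes symmetric difference, and $0^0=1$. Throughout,

$$q=1-\frac p2,\qquad\text{so that}\qquad 2q-1=1-p\ge0 .$$

**Definition 2.1.** *For $s\ge1$, the restricted isometry constant $\delta_s$ of $\Phi$ is the least $\delta\ge0$ such that*

$$(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2$$

*for every $\lceil s\rceil$-sparse $v$. If $\delta_s<1$, then $\Phi$ has the restricted isometry property (RIP) of order $s$.*

All the results below use the same threshold function. Put $\delta(p,0)=1$ and

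$$\delta(p,\Theta)=\begin{cases}\dfrac{z_0}{(2-p)\Theta-z_0}, & 0<\Theta<\dfrac{2+p}{2-p},\\[3mm] \dfrac1{\sqrt{p^2+(2-p)^2\Theta}-(1-p)}, & \Theta\ge\dfrac{2+p}{2-p},\end{cases} \tag{2.1}$$

where $z_0$ is the unique positive root of

$$\frac p2z^{2/p}+z=q\Theta. \tag{2.2}$$

H. Ge, Chen and Ng extended the unweighted bound of Zhang and Li [14] as follows. We quote their result for comparison only.

**Theorem 2.1** ([7]). *Let $0<p\le1$, let $x$ be $k$-sparse, and let $y=\Phi x$. Suppose that $|\widetilde T|=\rho k$ and $|\widetilde T\cap T|=\alpha\rho k$, and that $\mathrm w$ equals $\omega\in[0,1]$ on $\widetilde T$ and $1$ elsewhere. Set $\kappa=1+\rho-2\alpha\rho$. Let $d=1$ if $\omega=1$, and $d=\max\{1,\kappa\}$ otherwise. If $d<t\le2d$ and*

$$\delta_{tk}<\delta\Big(p,\ \frac{(\omega+(1-\omega)\kappa^q)^{1/q}}{t-d}\Big),$$

*then (1.2) with $\varepsilon=0$ recovers $x$ exactly.*

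The method of [7, 9, 14] descends from the $\ell_1$ analysis of Cai and Zhang [2]. In [9] it consists of the following steps.

1. A cone constraint on the error is derived by a long rearrangement of the weights.
2. The small entries of the error are written as a convex combination of sparse vectors $u_i$ with a second moment bound. This is a lemma of [14], which extends [2, 13].
3. The RIP is applied to three sums linked by a quadratic identity. One sum contains all the differences $u_i-u_j$, which is the reason for assuming $t\le2d$.
4. A free parameter is optimized as a function of the error. The resulting function is then maximized by differentiation, with an auxiliary lemma locating $z_0$.

We reduce the first step to one displayed computation by writing $\mathrm w$ as an average of indicator vectors (Lemma 4.1). We replace the second and third steps by one observation: a certain quadratic function is convex in every $2$-sparse direction, so it suffices to bound it at $0$–$1$ points (Lemma 4.2). Neither a convex decomposition nor the identity is then needed. We avoid the fourth step by fixing the parameter in advance, after which the arithmetic-geometric mean (AM–GM) inequality gives both branches of (2.1) (Lemma 4.3).

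Several ingredients are inherited. Splitting the error at a threshold and comparing two sparse vectors go back to [2], and a direct two-vector comparison for $p=1$ appears in R. Y. Zhang [15]. Our two vectors, up to scaling, and our Hölder estimate are those of [9], which follows [7, 14]. The cone constraint is from [9, 11]. The device of moving two fractional coordinates at a time is the pipage rounding of Ageev and Sviridenko [1]. Recovery conditions covering $t>2d$ have been given by Wan [12] without weights and by H. Ge, Chen and Ng [8] with weights; we do not compare those conditions with ours.

## 3 Weighted $\ell_p$-minimization with several support priors

Let $\widetilde T_1,\dots,\widetilde T_L\subseteq[n]$ be disjoint sets with $|\widetilde T_j|=\rho_jk$ and $|\widetilde T_j\cap T|=\alpha_j\rho_jk$. Given $1\ge\omega_1\ge\dots\ge\omega_L\ge0$, take

$$\mathrm w_i=\begin{cases}\omega_j,& i\in\widetilde T_j,\\ 1,& i\notin\widetilde T_1\cup\dots\cup\widetilde T_L.\end{cases} \tag{3.1}$$

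Set $\omega_0=1$ and $\omega_{L+1}=0$. For $1\le j\le L+1$, define

$$c_j=\omega_{j-1}-\omega_j,\qquad U_j=\bigcup_{l=j}^L\widetilde T_l,\qquad \kappa_j=1+\sum_{l=j}^L(1-2\alpha_l)\rho_l .$$

Thus $c_j\ge0$, $\sum_jc_j=1$, $U_{L+1}=\emptyset$ and $\kappa_{L+1}=1$. Let

$$\gamma_L=\sum_{j=1}^{L+1}c_j\kappa_j^{\,q},\qquad d=\begin{cases}1,&\omega_1=\dots=\omega_L=1,\\ \max\big(\{1,\kappa_1\}\cup\{\kappa_j:c_j>0\}\big),&\text{otherwise.}\end{cases} \tag{3.2}$$

These are exactly the constants of [9, (3.2a), (3.2b)], because the quantity $1-\sum_{l\ge j}\alpha_l\rho_l+\beta_j$ appearing there equals $\max\{1,\kappa_j\}$. Since $\kappa_jk=k+|U_j|-2|T\cap U_j|$ and $|T|\le k$, the number $dk$ is an integer, $dk\ge k$, and

$$|T\triangle U_j|\le\kappa_jk\le dk\qquad\text{whenever }c_j>0. \tag{3.3}$$

We begin with noiseless data.

**Theorem 3.1.** *Let $0<p\le1$, let $x$ be $k$-sparse, let $y=\Phi x$, and let $\mathrm w$ be given by (3.1). Suppose that, for some $t>d$,*

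$$\delta_{tk}<\delta(p,\Theta),\qquad\text{where}\quad\Theta=\frac{\gamma_L^{2/(2-p)}}{t-d}. \tag{3.4}$$

*Then $x$ is the unique solution of (1.2) with $\varepsilon=0$.*

For $d<t\le2d$ this is [9, Theorem 3.1], where the threshold is written $\delta(t,p,\Theta)$. The choice $p=1$ gives the known condition of [6] and [9, Corollary 3.1].

**Corollary 3.1.** *In the setting of Theorem 3.1, let $p=1$. Then $x$ is recovered exactly if, for some $t>d$,*

$$\delta_{tk}<\sqrt{\frac{t-d}{t-d+\gamma_L^2}}.$$

The same argument handles bounded noise.

**Theorem 3.2.** *Let $0<p\le1$, let $x$ be $k$-sparse, let $y=\Phi x+e$ with $\|e\|_2\le\varepsilon$, and let $\mathrm w$ be given by (3.1). Suppose that (3.4) holds for some $t>d$, and write $\delta_*=\delta(p,\Theta)$. Then every solution $\hat x$ of (1.2) satisfies*

$$\|\hat x-x\|_2\le2\sqrt2\,\delta_*\left[\frac{\big(1-(1-p)\delta_*\big)\sqrt{1+\delta_{tk}}}{\delta_*-\delta_{tk}}+\sqrt{\frac{1-p}{\delta_*-\delta_{tk}}}\right]\varepsilon. \tag{3.5}$$

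**Remark 3.1.** The parameter $\eta$ in [9, Theorem 3.2] equals $(2-p)\delta_*/(1+\delta_*)$. After this substitution, the bound stated there is (3.5) with its two terms multiplied by $2/(1+\delta_*)$ and $\sqrt{2/(1+\delta_*)}$, respectively. Since $\delta_*\le1$, that bound follows from (3.5).

## 4 Proofs of the main results

### 4.1 Three elementary lemmas

The weights enter only through the first lemma.

**Lemma 4.1.** *Let $x$ be $k$-sparse and suppose that $\|x+h\|_{p,\mathrm w}^p\le\|x\|_{p,\mathrm w}^p$. Let $S$ index the $dk$ entries of $h$ of largest modulus, with $S=[n]$ if $dk>n$. Then*

$$\|h_{S^c}\|_p^p\le\gamma_Lk^q\|h_S\|_2^p\qquad\text{and}\qquad\|h_{S^c}\|_2\le\|h_S\|_2. \tag{4.1}$$

*Proof.* By telescoping, $\mathrm w=\sum_jc_j\mathbf 1_{U_j^c}$. The hypothesis and the inequality $|x_i+h_i|^p\ge|x_i|^p-|h_i|^p$, used for $i\in T$, give

$$\begin{aligned}0&\le\sum_{i\in T}\mathrm w_i|h_i|^p-\sum_{i\notin T}\mathrm w_i|h_i|^p\\ &=\sum_jc_j\big(\|h_{T\setminus U_j}\|_p^p-\|h_{T^c\setminus U_j}\|_p^p\big)=\sum_jc_j\big(\|h_{T\triangle U_j}\|_p^p-\|h_{T^c}\|_p^p\big).\end{aligned}$$

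Since $|T|\le dk$, it follows that

$$\|h_{S^c}\|_p^p\le\|h_{T^c}\|_p^p\le\sum_jc_j\|h_{T\triangle U_j}\|_p^p .$$

If $c_j>0$, then (3.3), Hölder's inequality and the choice of $S$ give $\|h_{T\triangle U_j}\|_p^p\le(\kappa_jk)^q\|h_S\|_2^p$. This proves the first claim.

For the same $j$, (3.3) also gives $\|h_{T\triangle U_j}\|_p^p\le\|h_S\|_p^p$. Hence, with $\theta=\min_{i\in S}|h_i|$,

$$\|h_{S^c}\|_2^2\le\theta^{2-p}\|h_{S^c}\|_p^p\le\theta^{2-p}\|h_S\|_p^p\le\|h_S\|_2^2.\qquad\square$$

The second lemma is the main step. Fix an integer $K\ge2$, put $\delta=\delta_K$, and consider the quadratic form

$$Q(v)=(1+\delta)\|v\|_2^2-\|\Phi v\|_2^2 .$$

By Definition 2.1,

$$0\le Q(v)\le2\delta\|v\|_2^2\qquad\text{for every $K$-sparse }v. \tag{4.2}$$

**Lemma 4.2.** *Let $a,b\in\mathbb R^n$ have disjoint supports, and put $B=\operatorname{supp}(b)$. Suppose that $\pi\in(0,1]^B$ satisfies $\|a\|_0+\sum_{i\in B}\pi_i\le K$. Then, for every real $\lambda$,*

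$$Q(\lambda a+qb)-Q\big((\lambda-1)a+(q-1)b\big)\le2\delta\Big(\lambda^2\|a\|_2^2+q^2\sum_{i\in B}\frac{b_i^2}{\pi_i}\Big). \tag{4.3}$$

*Proof.* Let $P=\{\xi\in[0,1]^B:\sum_i\xi_i\le K-\|a\|_0\}$, so that $\pi\in P$. Let $u(\xi)\in\mathbb R^n$ have entries $\xi_ib_i/\pi_i$ on $B$ and $0$ elsewhere. Define

$$F(\xi)=Q\big(\lambda a+qu(\xi)\big)-Q\big((\lambda-1)a+(q-1)u(\xi)\big)-2\delta\Big(\lambda^2\|a\|_2^2+q^2\sum_{i\in B}\xi_i\frac{b_i^2}{\pi_i^2}\Big).$$

The assertion is that $F(\pi)\le0$.

Suppose first that $\xi\in P$ has all its coordinates in $\{0,1\}$. Then both arguments of $Q$ are $K$-sparse, and the last bracket equals $\|\lambda a+qu(\xi)\|_2^2$. So $F(\xi)\le0$ by (4.2). It therefore suffices to show that $F$ attains its maximum over $P$ at such a point.

The function $F$ is a polynomial of degree at most two, with quadratic part

$$\big(q^2-(q-1)^2\big)Q(u(\xi))=(1-p)\,Q(u(\xi)).$$

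By (4.2) and $K\ge2$, this part is nonnegative on $2$-sparse vectors. Hence $F$ is convex on every line along which at most two coordinates vary.

Choose a maximizer with the fewest fractional coordinates. If it has two or more, vary two of them in $[0,1]$ with their sum fixed. If it has exactly one, vary that coordinate over $[0,1]$. The resulting segment lies in $P$; in the second case this is because $K-\|a\|_0$ is an integer. By convexity, an endpoint of the segment is again a maximizer. That endpoint has fewer fractional coordinates, which is impossible. So the chosen maximizer has none. $\square$

The third lemma accounts for the form of the threshold.

**Lemma 4.3.** *Let $\Theta\ge0$, and define $\lambda$ by $2\lambda-1=1/\delta(p,\Theta)$. Then $\lambda\ge1$ and*

$$q^2\Theta\,\mu^{(1-p)/q}\le\lambda\big(\lambda-1+(1-p)\mu\big)\qquad\text{for }0\le\mu\le1. \tag{4.4}$$

*Proof.* If $\Theta=0$, then $\lambda=1$ and the claim is clear.

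(I) Let $0<\Theta<\frac{2+p}{2-p}$. By (2.1) and (2.2),

$$\lambda=\frac{q\Theta}{z_0}=1+\frac p2z_0^{2q/p}.$$

Since $\frac p2+(1-p)=q$, the weighted AM–GM inequality gives

$$\lambda-1+(1-p)\mu=\frac p2z_0^{2q/p}+(1-p)\mu\ge qz_0\,\mu^{(1-p)/q}.$$

Multiplying by $\lambda=q\Theta/z_0$ yields (4.4).

(II) Let $\Theta\ge\frac{2+p}{2-p}$. By (2.1),

$$2\lambda-p=\sqrt{p^2+4q^2\Theta}\ge2 .$$

Thus $\lambda(\lambda-p)=q^2\Theta$, $\lambda>1$ and $\lambda-p\ge q$. The weighted AM–GM inequality and $\mu\le1$ give

$$(\lambda-1)\cdot1+(1-p)\mu\ge(\lambda-p)\mu^{(1-p)/(\lambda-p)}\ge(\lambda-p)\mu^{(1-p)/q}.$$

Multiplying by $\lambda$ again yields (4.4). $\square$

### 4.2 Proof of Theorem 3.1

*Proof.* Put $K=\lceil tk\rceil$, which is at least $2$ because $tk>dk\ge1$. Write $\delta=\delta_K=\delta_{tk}$ and $\delta_*=\delta(p,\Theta)$, and define $\lambda$ by $2\lambda-1=1/\delta_*$.

Let $h\ne0$ satisfy $\|x+h\|_{p,\mathrm w}^p\le\|x\|_{p,\mathrm w}^p$. We must show that $\Phi h\ne0$.

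Take $S$ as in Lemma 4.1, and set $r=(t-d)k$ and $\tau=\|h_{S^c}\|_p^p$. Define

$$\pi_i=\frac{r|h_i|^p}{\tau}\qquad\text{for }i\in\operatorname{supp}(h)\setminus S.$$

If $\tau=0$, there are no such indices. In every case the $\pi_i$ sum to at most $r$. Let $B$ consist of those indices for which $\pi_i<1$, and put $b=h_B$ and $a=h-b$. Each index of $\operatorname{supp}(a)\setminus S$ has $\pi_i\ge1$, so

$$\|a\|_0+\sum_{i\in B}\pi_i\le dk+r\le K. \tag{4.5}$$

By (4.1), $\|b\|_2\le\|h_{S^c}\|_2\le\|h_S\|_2\le\|a\|_2$. Hence $a\neq0$, and $\mu=\|b\|_2^2/\|a\|_2^2$ lies in $[0,1]$.

The numbers $\frac p{2q}$ and $\frac{1-p}q$ sum to $1$, and $2-p=p\cdot\frac p{2q}+2\cdot\frac{1-p}q$. Hölder's inequality and $\|b\|_p^p\le\tau$ therefore give

$$\sum_{i\in B}\frac{b_i^2}{\pi_i}=\frac\tau r\sum_{i\in B}|b_i|^{2-p}\le\frac{\tau^{1+p/(2q)}}r\,\|b\|_2^{2(1-p)/q}\le\Theta\,\mu^{(1-p)/q}\|a\|_2^2. \tag{4.6}$$

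In the last step we used $1+\frac p{2q}=\frac1q$ and $\tau^{1/q}\le\gamma_L^{1/q}k\|a\|_2^{p/q}$, which follows from (4.1).

By (4.5), Lemma 4.2 applies. The two arguments of $Q$ in (4.3) have difference $h$ and sum

$$g=(2\lambda-1)a+(1-p)b .$$

So the left side of (4.3) equals $(1+\delta)\langle h,g\rangle-\langle\Phi h,\Phi g\rangle$, where

$$\langle h,g\rangle=\big(2\lambda-1+(1-p)\mu\big)\|a\|_2^2\ge\frac{\|a\|_2^2}{\delta_*}.$$

By (4.6) and Lemma 4.3, the right side of (4.3) is at most

$$2\delta\Big(\lambda^2+\lambda\big(\lambda-1+(1-p)\mu\big)\Big)\|a\|_2^2=2\delta\lambda\langle h,g\rangle .$$

Since $1+\delta-2\delta\lambda=1-\delta/\delta_*>0$, we conclude that

$$\langle\Phi h,\Phi g\rangle\ge\Big(1-\frac\delta{\delta_*}\Big)\langle h,g\rangle\ge\frac{\delta_*-\delta}{\delta_*^2}\|a\|_2^2>0. \tag{4.7}$$

In particular, $\Phi h\ne0$. $\square$

### 4.3 Proof of Corollary 3.1

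*Proof.* For $p=1$, equation (2.2) reads $z_0^2+2z_0=\Theta$. Hence

$$\frac{z_0}{\Theta-z_0}=\frac1{1+z_0}=\frac1{\sqrt{1+\Theta}}.$$

The second branch of (2.1) and the value at $\Theta=0$ are given by the same formula. Now apply Theorem 3.1 with $\Theta=\gamma_L^2/(t-d)$. $\square$

### 4.4 Proof of Theorem 3.2

*Proof.* Put $h=\hat x-x$, and assume that $h\neq0$. Since $x$ is feasible, $\|x+h\|_{p,\mathrm w}^p\le\|x\|_{p,\mathrm w}^p$ and $\|\Phi h\|_2\le2\varepsilon$. So (4.7) holds, with the notation of Section 4.2.

We have $g=(\delta_*^{-1}-1+p)a+(1-p)h$, and both coefficients are nonnegative. The vector $a$ is $K$-sparse by (4.5), so $\|\Phi a\|_2\le\sqrt{1+\delta}\,\|a\|_2$. Applying the Cauchy–Schwarz inequality in (4.7), we obtain

$$\frac{\delta_*-\delta}{\delta_*^2}\|a\|_2^2\le2\varepsilon(\delta_*^{-1}-1+p)\sqrt{1+\delta}\,\|a\|_2+4(1-p)\varepsilon^2 .$$

For nonnegative numbers, $X^2\le C_1X+C_2$ implies $X\le C_1+\sqrt{C_2}$. Therefore

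$$\|a\|_2\le2\delta_*\left[\frac{\big(1-(1-p)\delta_*\big)\sqrt{1+\delta}}{\delta_*-\delta}+\sqrt{\frac{1-p}{\delta_*-\delta}}\right]\varepsilon .$$

Finally, $\|h\|_2^2=(1+\mu)\|a\|_2^2\le2\|a\|_2^2$, which gives (3.5). $\square$
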